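# ON THE MONOTONICITY OF SUBDIFFERENTIALS IN COMPLETE METRIC SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a lower semicontinuous function on an arbitrary complete metric space is approximately geodesically convex if and only if its subdifferential, defined through distance functions, is monotone. It follows that, on compact geodesic spaces with a fully supported probability measure, the Ricci bound CD(K,∞) is equivalent to a first order inequality for pairs of measures with Lipschitz logarithmic densities. We also prove that a proper lower semicontinuous displacement convex functional on $P_2(\mathbb R^n)$ has a maximal monotone subdifferential if its slope is finite only at absolutely continuous measures. For $n\ge2$ this can fail otherwise.

## 1. Introduction

A lower semicontinuous function on a Banach space is convex exactly when its Clarke subdifferential is monotone. After the work of Poliquin [20] in finite dimensions and of Correa, Jofré and Thibault [9] in reflexive spaces, this was established by Luc [16] (see also [10]), whose method yields Rockafellar's maximality theorem [21] as well. Convexity and monotonicity concern only pairs of points and the segments between them, so we ask whether anything beyond a complete metric is needed. Luc's proof finds a subgradient $x^*$ at $x$, then a second point $y$ near a segment issuing from $x$, and uses the continuity of $\langle x^*,y-x\rangle$ in $y$. This step has no counterpart in a general metric space, where geodesics from $x$ to neighboring points may start in unrelated directions. We find both points in one minimization instead, and obtain the characterization in every complete metric space, without tangent spaces or curvature bounds (Theorem 3.1). Convexity is meant in an approximate sense, which becomes the usual one in proper spaces and in $P_2(\mathbb R^n)$.

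The closest metric results known to us, due to Daneri and Savaré [11] and to Muratori and Savaré [17], derive convexity from a gradient flow satisfying evolution variational inequalities. Such flows can fail to exist even in finite dimensional normed spaces [18]. Likewise, the Bakry–Émery characterization [5] of the Lott–Sturm–Villani condition CD(K,∞) requires a quadratic Cheeger energy. Our theorem has no such restriction. Applied to the entropy on a compact geodesic space, which may branch and need not be infinitesimally Hilbertian, it characterizes CD(K,∞) by inequalities that involve no density or entropy at intermediate times (Theorem 4.1). Their necessity is essentially contained in [1], [4]; the sufficiency appears to be new.

On $P_2(\mathbb R^n)$, displacement convex functionals have monotone subdifferentials [2, Chapter 10]. Parker [19] proved the converse for everywhere differentiable functionals. Cavagnari, Savaré and Sodini [8] treated maximality for functionals convex along all couplings, a class which excludes the entropy when $n\ge2$. We prove the converse and the maximality for lower semicontinuous functionals whose slope is finite only at absolutely continuous measures (Theorem 5.1). An example shows that neither statement holds without some such hypothesis.

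## 2. Preliminaries

Let $(M,d)$ be a complete metric space, let $f:M\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (lsc), and let $\lambda\in\mathbb R$. Geodesics are minimizing, have constant speed and are defined on $[0,1]$.

We call $f$ *approximately $\lambda$-convex* (compare [17, Definition 2.12]) if for all $a,b\in\operatorname{dom}f$, $t\in(0,1)$ and $\varepsilon>0$ there is a point $z$ such that, with $L=d(a,b)$,

$$
\begin{gathered}
d(a,z)\le tL+\varepsilon,\qquad d(z,b)\le(1-t)L+\varepsilon,\\
f(z)\le(1-t)f(a)+tf(b)-\tfrac\lambda2t(1-t)L^2+\varepsilon .
\end{gathered}\tag{1}
$$

It is *$\lambda$-convex* if any $a,b\in\operatorname{dom}f$ are joined by a geodesic $\gamma$ such that $z=\gamma_t$ satisfies (1) with $\varepsilon=0$ for every $t$.

Put $I_\varepsilon(a,b)=\{z:d(a,z)+d(z,b)\le d(a,b)+\varepsilon\}$. We say that $M$ has *property* (C) if, for all $a,b$, every sequence $z_j\in I_{\varepsilon_j}(a,b)$ with $\varepsilon_j\to0$ has a convergent subsequence. Proper spaces have this property. It implies that every lsc function is bounded below on $I_\varepsilon(a,b)$ for small $\varepsilon$.

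For $x\in\operatorname{dom}f$, let $\partial_df(x)$ consist of the finite sums $\varphi=\sum c_l\,d(\cdot,p_l)$, $c_l\ge0$, such that $f+\varphi$ has a local minimum at $x$. For $y\ne x$ set

$$
\langle\varphi,y\rangle_x=d(x,y)\,\inf\,\liminf_{j\to\infty}\frac{\varphi(x)-\varphi(z_j)}{d(x,z_j)} .
$$

The infimum is over the sequences $z_j\to x$, $z_j\ne x$, which are *directed to $y$*, meaning that $(d(x,y)-d(z_j,y))/d(x,z_j)\to1$. It is $+\infty$ if there are none. In a Hilbert space, if $\varphi$ is differentiable at $x$, then $x^*=-\nabla\varphi(x)$ is a subgradient of $f$ and $\langle\varphi,y\rangle_x=\langle x^*,y-x\rangle$. We call $\partial_df$ *$\lambda$-monotone* if

$$
\langle\varphi,y\rangle_x+\langle\psi,x\rangle_y\le-\lambda\,d^2(x,y)\qquad\text{for }x\ne y,\ \varphi\in\partial_df(x),\ \psi\in\partial_df(y).
$$

Given lsc functions $f_1,f_2$, a pair of distinct points $x_i\in\operatorname{dom}f_i$ is said to *have slopes $r_1,r_2$* if, for some $k>\max\{0,r_1,r_2\}$, it is a local minimizer of

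$$
\Psi(z_1,z_2)=f_1(z_1)+f_2(z_2)+(k-r_1)d(x_1,z_1)+k\,d(z_1,z_2)+(k-r_2)d(z_2,x_2).\tag{2}
$$

Such a pair also has all smaller slopes.

The first lemma is a mean value theorem for two points. It combines the penalization of Zagrodny [23] and Luc [16] with the doubling of variables familiar from viscosity solutions.

**LEMMA 2.1.** *Let $f_1,f_2$ be lsc, $a_i\in\operatorname{dom}f_i$, and $d(a_1,a_2)=L=s_1+s_2$ with $s_i>0$. Let $q_i\in C^1(\mathbb R)$ satisfy $q_i(0)=f_i(a_i)$. Suppose that, for some $\varepsilon>0$, each $f_i$ is bounded below on $I=I_\varepsilon(a_1,a_2)$ and*

$$f_i(z)\ge q_i(s_i)+\varepsilon\qquad\text{whenever }z\in I,\ d(a_i,z)=s_i .$$

*Then for every $\eta>0$ there is a pair $(x_1,x_2)$ such that*

$$t_i:=d(a_i,x_i)<s_i,\qquad t_1+d(x_1,x_2)+t_2\le L+\eta,$$

*and which has slopes $r_i=q_i'(t_i)-\eta$.*

PROOF. We may take $\eta\le\min\{\varepsilon,\varepsilon/L\}$. Define $g_i=f_i-q_i(d(a_i,\cdot))$ and

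$$E(z_1,z_2)=d(a_1,z_1)+d(z_1,z_2)+d(z_2,a_2)-L\ge0 .$$

The closed set $B=\{(z_1,z_2):d(a_i,z_i)\le s_i\ (i=1,2),\ E\le\eta\}$ lies in $I\times I$, so $g_1+g_2\ge-N$ on $B$ for some $N>0$. Choose $k>N/\eta$ larger than $|q_1'|$ and $|q_2'|$ on $[0,L]$, and put

$$\Phi(z_1,z_2)=g_1(z_1)+g_2(z_2)+kE(z_1,z_2).$$

Since $\Phi(a_1,a_2)=0$, Ekeland's principle [12] gives $(x_1,x_2)\in B$ with $\Phi(x_1,x_2)\le0$ which minimizes $\Phi+\frac\eta2\sum_i d(x_i,z_i)$ on $B$. In particular $E(x_1,x_2)\le N/k<\eta$.

By the triangle inequality $E(a_1,x_2)\le E(x_1,x_2)$. Hence $(a_1,x_2)\in B$, and comparison with this pair gives $g_1(x_1)\le\eta t_1/2<\varepsilon$. The hypothesis therefore excludes $t_1=s_1$. Similarly $t_2<s_2$. Thus $(x_1,x_2)$ is interior to $B$, and $x_1\ne x_2$ because $t_1+t_2<L$.

Let $h_i(s)=ks-q_i(s)$, so that $h_i'(t_i)>0$ and

$$\Phi=\sum_i\big[f_i(z_i)+h_i(d(a_i,z_i))\big]+k\,d(z_1,z_2)-kL .$$

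For $z_i$ near $x_i$ we have $h_i(d(a_i,z_i))\le h_i(t_i)+(h_i'(t_i)+\frac\eta2)\,d(x_i,z_i)$. Since $h_i'(t_i)+\eta=k-r_i$, the pair is a local minimizer of (2). ∎

**LEMMA 2.2.** *If $f$ is not approximately $\lambda$-convex, then for $f_1=f_2=f$ some pair $(x_1,x_2)$ has slopes satisfying*

$$r_1+r_2>-\lambda\,d(x_1,x_2).\tag{3}$$

PROOF. Call a pair $a,b\in\operatorname{dom}f$ *bad* if (1) has no solution for some $t,\varepsilon$. Fix such data; necessarily $L>0$. Put $s=tL$, and let $q$ be the polynomial with $q''=\lambda$, $q(0)=f(a)$, $q(L)=f(b)$. Then

$$f>q(s)+\varepsilon\quad\text{on}\quad Z=\{z:d(a,z)\le s+\varepsilon,\ d(z,b)\le L-s+\varepsilon\}.$$

Suppose first that, after decreasing $\varepsilon$, $f$ is bounded below on $I_\varepsilon(a,b)$. Let $\delta=\varepsilon/(2L)$. Lemma 2.1 applies, with $\varepsilon/2$ in place of $\varepsilon$, to $a_1=a$, $a_2=b$, $s_1=s$ and

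$$q_1(\tau)=q(\tau)+\delta\tau,\qquad q_2(\tau)=q(L-\tau)+\delta\tau .$$

It gives

$$r_1+r_2=-\lambda(L-t_1-t_2)+2\delta-2\eta\ge-\lambda\,d(x_1,x_2)+2\delta-(2+|\lambda|)\eta,$$

which is (3) for small $\eta$.

It remains to find a bad pair with this boundedness property. Let $C=\max_{[0,L+\varepsilon]}|q'|$, $\eta=\varepsilon/(C+2)$ and $(a_0,b_0)=(a,b)$. Given $(a_j,b_j)$, stop if $f$ is bounded below on $I_{\eta2^{-j-1}}(a_j,b_j)$. Otherwise choose $z$ in that set with $f(z)<\min_{[0,L]}q-j$. Inductively, the chain $a_0,\dots,a_j,z,b_j,\dots,b_0$ has length at most $L+\eta$. As $z\notin Z$, either $d(a,z)\le s$ or $d(z,b)\le L-s$. Let $(a_{j+1},b_{j+1})$ be $(z,b_j)$ in the first case and $(a_j,z)$ otherwise.

If the process never stopped, both sequences would be Cauchy and $f$ would be unbounded below on one of them, contrary to lower semicontinuity at its limit. So it stops at a pair $(a',b')$. With $\sigma=d(a,a')\le s$, $\tau=d(b',b)\le L-s$ and $L'=d(a',b')$, we have

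$$f(a')\le q(\sigma),\qquad f(b')\le q(L-\tau),\qquad0\le\sigma+L'+\tau-L\le\eta .$$

If $\sigma=s$, then $a'\in Z$ and $f(a')\le q(s)$, which is impossible. Likewise $\tau<L-s$. Thus $s'=s-\sigma$ belongs to $(0,L')$.

Let $\tilde q$ be the polynomial associated with $(a',b')$. The affine function $\tilde q-q(\sigma+\cdot)$ is at most $C\eta$ at $0$ and at $L'$, so $\tilde q(s')\le q(s)+C\eta$. Any $z$ with $d(a',z)\le s'+\eta$ and $d(z,b')\le L'-s'+\eta$ lies in $Z$, and therefore satisfies $f(z)>\tilde q(s')+\eta$. Hence $(a',b')$ is bad. ∎

For the applications we need squared distances. We use the Borwein–Preiss principle [6, Theorem 2.5.2] in the following form. Let $G$ be lsc and bounded below on a closed set $B\subset M\times M$, let $\rho(z,z')=\sum_id^2(z_i,z_i')$, and let $G(x)\le\inf_BG+\theta$ with $x\in B$, $\theta>0$. Then there are $y,w^0,w^1,\ldots\in B$ with $\rho(x,y)\le\theta$ and $\rho(w^l,y)\le\theta$ such that $y$ minimizes $G+\sum_{l\ge0}2^{-l}\rho(\cdot,w^l)$ on $B$.

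**LEMMA 2.3.** *Let $(x_1,x_2)$ have slopes $r_1,r_2$ with constant $k$, and let $\eta>0$. There are $y_i\in\operatorname{dom}f_i$ with $d(x_i,y_i)\le\eta$ and $\ell=d(y_1,y_2)>0$ such that each $y_i$ is a local minimizer of a function*

$$f_i+\tfrac12\sum_{l\ge0}c_l\,d^2(\cdot,p_l).\tag{4}$$

*Here $(c_l)$ is positive and summable, $(p_l)$ is bounded, both depend on $i$, and*

$$p_0=y_{3-i},\qquad c_0=k/\ell,\qquad\sum_{l\ge1}c_l\,d(y_i,p_l)\le k-r_i+\eta .\tag{5}$$

PROOF. Let $B$ be a product of disjoint closed balls centered at $x_1,x_2$ on which this pair minimizes $\Psi$. Obtain $G$ from (2) by replacing $d(x_i,z_i)$ with $(d^2(x_i,z_i)+\delta^2)^{1/2}$, and apply the principle with $\theta=(2k-r_1-r_2)\delta$. For small $\delta>0$ the point $y$ is interior to $B$ and $4\sqrt\theta\le\eta$.

Fix $z_{3-i}=y_{3-i}$. Bound $d(z_i,y_{3-i})$ and $(d^2(x_i,z_i)+\delta^2)^{1/2}$ above by means of $\sqrt v\le\sqrt{v_0}+(v-v_0)/(2\sqrt{v_0})$, where $v_0$ is the value of $v$ at $z_i=y_i$. This gives (4). Besides $p_0$, its centers are $x_i$, with coefficient $(k-r_i)(d^2(x_i,y_i)+\delta^2)^{-1/2}$, and the points $w_i^l$, with coefficients $2^{1-l}$. The sum in (5) is thus at most $k-r_i+4\sqrt\theta$. ∎

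## 3. Monotone subdifferential

**THEOREM 3.1.** *An lsc function $f$ on a complete metric space is approximately $\lambda$-convex if and only if $\partial_df$ is $\lambda$-monotone. If the space has property* (C), *these conditions are equivalent to the $\lambda$-convexity of $f$.*

PROOF. Let $f$ be approximately $\lambda$-convex and let $x\ne y$ belong to its domain. Solve (1) for the endpoints $x,y$ with $t=t_j\downarrow0$ and $\varepsilon=t_j^2$. The solutions $z_j$ are directed to $y$, and $d(x,z_j)/t_j\to d(x,y)$. For $\varphi\in\partial_df(x)$ and large $j$ we have $\varphi(x)-\varphi(z_j)\le f(z_j)-f(x)$. Therefore

$$\langle\varphi,y\rangle_x\le f(y)-f(x)-\tfrac\lambda2d^2(x,y).$$

Adding the same inequality at $y$ proves monotonicity.

If $f$ is not approximately $\lambda$-convex, take the pair of Lemma 2.2. By (2),

$$\varphi_i=(k-r_i)\,d(\cdot,x_i)+k\,d(\cdot,x_{3-i})\in\partial_df(x_i).$$

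Along any sequence $z_j\to x_i$ directed to $x_{3-i}$, the quotient $(\varphi_i(x_i)-\varphi_i(z_j))/d(x_i,z_j)$ tends to $r_i$. So $\langle\varphi_i,x_{3-i}\rangle_{x_i}\ge r_i\,d(x_1,x_2)$, and (3) shows that $\partial_df$ is not $\lambda$-monotone.

Finally, assume (C) and approximate $\lambda$-convexity. Letting $\varepsilon\to0$, we find a midpoint satisfying (1) with $t=\frac12$ and $\varepsilon=0$. Repeated bisection defines a geodesic at dyadic times, and the required inequality holds at these times by induction. Completeness and lower semicontinuity extend both to $[0,1]$. The converse implication is immediate. ∎

The theorem contains Luc's, for every subdifferential $\partial$ satisfying the axioms of [16, Section 4]: consistency with convex analysis, Fermat's rule, and the sum rule with a convex Lipschitz function. Suppose that $\partial f$ is monotone on a Banach space and fix $a\ne b$ in $\operatorname{dom}f$. Let $d$ come from the equivalent norm $\|v\|+\operatorname{dist}(v,\mathbb R(b-a))$. For $\varphi\in\partial_df(x)$ the axioms give $x^*\in\partial f(x)\cap(-\partial\varphi(x))$, whence $\langle\varphi,y\rangle_x\le\langle x^*,y-x\rangle$. Thus $\partial_df$ is $0$-monotone. In this norm the solutions of (1) converge to $(1-t)a+tb$ as $\varepsilon\to0$, which gives the convexity inequality for $a,b$.

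## 4. Monotonicity and Ricci curvature

Let $X$ be a compact geodesic space with distance $|xy|$, and $m$ a Borel probability measure with full support. The space $P(X)$ of probability measures is compact for the quadratic Wasserstein distance $W$. The entropy, defined by $\operatorname{Ent}(\rho m)=\int\rho\log\rho\,dm$ and equal to $+\infty$ at other measures, is lsc. The condition CD(K,∞) means that Ent is $K$-convex [22]; see also [15].

Call $\mu\in P(X)$ *log-Lipschitz* if $\mu=e^um$ with $u$ Lipschitz. Gibbs' inequality then states that

$$\operatorname{Ent}\sigma\ge\int u\,d\sigma\quad(\sigma\in P(X)),\qquad\text{with equality exactly for }\sigma=\mu.\tag{6}$$

An *optimal dynamical plan* is a probability measure $\Pi$ on geodesics of $X$ such that the law of $(\gamma_0,\gamma_1)$ is an optimal coupling. Every geodesic $(\sigma_t)$ of $P(X)$ consists of the laws of $\gamma_t$ under such a plan [15, Section 2]. We write $|\gamma|$ for the length of $\gamma$ and $\bar\gamma$ for the reversed geodesic, and set

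$$u'(\gamma)=\liminf_{t\downarrow0}\frac{u(\gamma_t)-u(\gamma_0)}t,\qquad|\nabla^+u|(x)=\limsup_{z\to x}\frac{(u(z)-u(x))^+}{|xz|}.$$

For Lipschitz $g$, let $|Dg|$ be its minimal weak upper gradient [3]. It is subadditive and absolutely homogeneous in $g$, and $|Dg|\le|\nabla^+g|$ $m$-a.e. Moreover, $|g(\gamma_1)-g(\gamma_0)|\le\int_\gamma|Dg|$ almost surely under any law on geodesics whose time marginals have uniformly bounded densities.

A Lipschitz function $\phi$ is a *Kantorovich potential from $\mu$ to $p$* if, for some continuous $\psi$, we have $\phi(x)+\psi(y)\le\frac12|xy|^2$ and $\int\phi\,d\mu+\int\psi\,dp=\frac12W^2(\mu,p)$. Under any optimal coupling, almost every $(x,y)$ then satisfies $\phi(z)-\phi(x)\le\frac12|zy|^2-\frac12|xy|^2$ for all $z$. Consequently, for every optimal dynamical plan $\Pi$ from $\mu$ to $p$,

$$\big\||\nabla^+\phi|\big\|_{L^2(\mu)}\le W(\mu,p),\qquad\phi(\gamma_0)-\phi(\gamma_t)\ge\big(t-\tfrac{t^2}2\big)|\gamma|^2\quad\Pi\text{-a.e.}\tag{7}$$

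**THEOREM 4.1.** *For a compact geodesic space $X$, a fully supported probability measure $m$ and $K\in\mathbb R$, the following are equivalent.*

(a) *The condition* CD(K,∞) *holds.*

(b) *Any two log-Lipschitz measures $\mu_i=e^{u_i}m$ are joined by an optimal dynamical plan $\Pi$ with*

$$\int\big(u_1'(\gamma)+u_2'(\bar\gamma)\big)\,d\Pi\le-K\,W^2(\mu_1,\mu_2).$$

(c) *For any two such measures, any Kantorovich potentials $\phi_i$ from $\mu_i$ to $\mu_{3-i}$ and any $\varepsilon>0$,*

$$\sum_{i=1}^2\int|D(\phi_i+\varepsilon u_i)|^2\,d\mu_i\ge2(1+\varepsilon K)\,W^2(\mu_1,\mu_2).$$

PROOF. Assume (a) and put $L=W(\mu_1,\mu_2)$. Let $\Pi$ represent a geodesic $(\sigma_t)$ from $\mu_1$ to $\mu_2$ satisfying the convexity inequality. By (6),

$$\int u_1\,d\sigma_t-\int u_1\,d\mu_1\le t\Big(\operatorname{Ent}\mu_2-\operatorname{Ent}\mu_1-\tfrac K2(1-t)L^2\Big).\tag{8}$$

Divide by $t$, apply Fatou's lemma to the bounded difference quotients, and add the corresponding inequality at $\mu_2$. This proves (b).

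For (c) we follow [1], [4]. By [1, Theorem 4.2], since the endpoints have bounded densities and supports, the geodesic satisfying the convexity inequality can be chosen with uniformly bounded densities on some interval $[0,t_0]$. For $g=\phi_1+\varepsilon u_1$ and $t\le t_0$ we then have

$$\int g\,d\mu_1-\int g\,d\sigma_t\le\frac t2L^2+\frac12\int_0^t\!\!\int|Dg|^2\,d\sigma_s\,ds .$$

The densities of $\sigma_s$ converge weakly\* in $L^\infty(m)$ to $e^{u_1}$ as $s\to0$. Bounding the left side below by (7) and (8), dividing by $t$ and letting $t\to0$, we obtain

$$\int|Dg|^2d\mu_1\ge(1+\varepsilon K)L^2+2\varepsilon(\operatorname{Ent}\mu_1-\operatorname{Ent}\mu_2).$$

Exchanging the two measures and adding gives (c).

Now suppose that (a) fails. As $P(X)$ is compact, Theorem 3.1 shows that Ent is not approximately $K$-convex. Lemmas 2.2 and 2.3, with $\eta$ small, give measures $y_i=\mu_i$ at distance $\ell>0$, satisfying (4) and (5), such that

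$$r_1+r_2-2\eta>-K\ell.\tag{9}$$

We identify $\mu_i$, which is an entropically penalized barycenter (compare [7] in the Euclidean case). The functional $J$ in (4) is convex along linear segments of measures, and these segments are $W$-continuous. So $\mu_i$ minimizes $J$ globally.

Let $\Delta=\operatorname{diam}X$. Let $\mathcal K\subset C(X)^2$ be the compact convex set of pairs $(\phi,\psi)$ of $\Delta$-Lipschitz functions bounded by $\Delta^2$ with $\phi(x)+\psi(y)\le\frac12|xy|^2$. By Kantorovich duality, $J(\sigma)$ is the maximum over $\omega=(\phi^l,\psi^l)_{l\ge0}\in\mathcal K^{\mathbb N}$ of

$$\Lambda(\sigma,\omega)=\operatorname{Ent}\sigma+\sum_lc_l\Big(\int\phi^l\,d\sigma+\int\psi^l\,dp_l\Big).$$

This is convex in $\sigma\in\operatorname{dom}\operatorname{Ent}$, and continuous and affine on the compact set $\mathcal K^{\mathbb N}$. The minimax theorem [13] gives $\omega$ with $\inf_\sigma\Lambda(\sigma,\omega)=J(\mu_i)$. Since $\Lambda(\mu_i,\omega)\le J(\mu_i)$, equality holds. Thus each $\phi^l$ is a Kantorovich potential from $\mu_i$ to $p_l$, and $\mu_i$ minimizes $\Lambda(\cdot,\omega)$. By (6), $\mu_i=e^{u_i}m$ with

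$$u_i=\text{const}-\frac k\ell\,\phi_i-w_i,\qquad\phi_i=\phi^0,\qquad w_i=\sum_{l\ge1}c_l\phi^l .$$

In particular $\mu_i$ is log-Lipschitz. The $\phi^l$ being uniformly Lipschitz, we have $|\nabla^+w_i|\le\sum_{l\ge1}c_l|\nabla^+\phi^l|$. Hence (5) and (7) yield

$$\big\||\nabla^+w_i|\big\|_{L^2(\mu_i)}\le k-r_i+\eta.\tag{10}$$

Let $\Pi$ be any optimal dynamical plan from $\mu_1$ to $\mu_2$. By (7),

$$u_1'(\gamma)\ge\frac k\ell|\gamma|^2-|\nabla^+w_1|(\gamma_0)\,|\gamma|\qquad\Pi\text{-a.e.}$$

The Cauchy–Schwarz inequality and (10) give $\int u_1'(\gamma)\,d\Pi\ge(r_1-\eta)\ell$. In the same way $\int u_2'(\bar\gamma)\,d\Pi\ge(r_2-\eta)\ell$. In view of (9), condition (b) fails.

For $0<\varepsilon<\ell/k$ we have $\phi_i+\varepsilon u_i=(1-\varepsilon k/\ell)\phi_i-\varepsilon w_i+\text{const}$. By (7) and (10),

$$\big\||D(\phi_i+\varepsilon u_i)|\big\|_{L^2(\mu_i)}\le\ell-\varepsilon(r_i-\eta).$$

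The sum in (c) is therefore at most $2\ell^2-2\varepsilon\ell(r_1+r_2-2\eta)+O(\varepsilon^2)$. By (9), condition (c) fails for small $\varepsilon$. ∎

## 5. Maximal monotone subdifferential

Let $M=P_2(\mathbb R^n)$ with the distance $W$. The couplings of two given measures $\mu,\nu$ form a compact subset of $P_2(\mathbb R^{2n})$. For $\xi\in L^2(\mu;\mathbb R^n)$, the map $\pi\mapsto\int\langle\xi(x),y-x\rangle\,d\pi$ is continuous on this set, as one sees by approximating $\xi$ with bounded continuous fields. Let $[\xi,\nu]_\mu$ be its minimum over the optimal couplings.

As in [2, Chapter 10], we write $\xi\in\partial F(\mu)$ if $F(\mu)$ is finite and

$$F(\nu)\ge F(\mu)+[\xi,\nu]_\mu+o(W(\mu,\nu)).$$

A set of pairs $(\mu,\xi)$ is *$\lambda$-monotone* if any two of its members $(\mu,\xi)$, $(\nu,\zeta)$ admit an optimal coupling $\pi$ with

$$\int\langle\xi(x)-\zeta(y),x-y\rangle\,d\pi\ge\lambda W^2(\mu,\nu).\tag{11}$$

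We consider functionals satisfying the following condition from [2, Section 10.1].

**(R)** If $\mu\in\operatorname{dom}F$ and $\limsup_{\nu\to\mu}(F(\mu)-F(\nu))/W(\mu,\nu)<\infty$, then $\mu$ is absolutely continuous.

It holds whenever $\operatorname{dom}F$ consists of absolutely continuous measures, as it does for the entropy.

**THEOREM 5.1.** *Let $F$ be proper and lsc on $P_2(\mathbb R^n)$ and satisfy* (R). *Then $F$ is $\lambda$-convex if and only if $\partial F$ is $\lambda$-monotone. In that case $\partial F$ is maximal $\lambda$-monotone.*

PROOF. We first check (C). Let $L=W(\mu,\nu)$ and $\sigma_j\in I_{\varepsilon_j}(\mu,\nu)$ with $\varepsilon_j\to0$. Passing to a subsequence, assume $W(\mu,\sigma_j)\to tL$ with $t\in[0,1]$. By gluing, take random vectors $X_j,Z_j,Y_j$ with laws $\mu,\sigma_j,\nu$ such that $(X_j,Z_j)$ and $(Z_j,Y_j)$ are optimal. Then $\|X_j-Y_j\|_2\to L$, and

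$$
\begin{aligned}
\|Z_j-(1-t)X_j-tY_j\|_2^2={}&(1-t)\|Z_j-X_j\|_2^2+t\|Z_j-Y_j\|_2^2\\
&-t(1-t)\|X_j-Y_j\|_2^2\longrightarrow0 .
\end{aligned}\tag{12}
$$

Along a subsequence the laws of $(X_j,Y_j)$ converge to an optimal coupling, so $\sigma_j$ converges.

Next, suppose that Lemma 2.3 has been applied with $f_i=F$. The perturbation in (4) is locally Lipschitz, so $y_i$ is absolutely continuous by (R). Optimal couplings from $y_i$ are therefore unique and given by maps. Let $T_l$ and $T$ be the optimal maps from $y_i$ to $p_l$ and to an arbitrary $\nu$. In $L^2(y_i)$,

$$W^2(\nu,p_l)\le\|T-T_l\|^2=W^2(y_i,p_l)-2\langle T_l-\mathrm{id},T-\mathrm{id}\rangle+W^2(y_i,\nu).$$

Hence (4) and (5) give

$$\xi_i:=\sum_{l\ge0}c_l(T_l-\mathrm{id})\in\partial F(y_i),\qquad[\xi_i,y_{3-i}]_{y_i}\ge(r_i-\eta)\ell.\tag{13}$$

If $F$ is not $\lambda$-convex, then by (C) it is not approximately $\lambda$-convex. Lemmas 2.2 and 2.3, with $\eta$ small, now yield subgradients (13) violating (11) for the unique optimal coupling.

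The converse is known [2] and does not use (R). Let the convexity inequality hold along the geodesic $(\sigma_t)$ induced by $\pi$. For $t<1$ the optimal coupling from $\mu$ to $\sigma_t$ is unique [2, Lemma 7.2.1], so $[\xi,\sigma_t]_\mu=t\int\langle\xi(x),y-x\rangle\,d\pi$. For $\xi\in\partial F(\mu)$ this gives

$$\int\langle\xi(x),y-x\rangle\,d\pi\le F(\nu)-F(\mu)-\tfrac\lambda2W^2(\mu,\nu),$$

and (11) follows by symmetry.

For the maximality, let $(\mu,\xi)$ be any pair which satisfies (11), for some optimal coupling, with each member of $\partial F$. As in the linear proofs [14], [16], we establish the subgradient inequality. Fix $\nu\in\operatorname{dom}F$, $\nu\ne\mu$, and put $L=W(\mu,\nu)$ and $A=[\xi,\nu]_\mu$. We claim that

$$F(\mu)\le F(\nu)-A-\tfrac\lambda2L^2.\tag{14}$$

Suppose not. Let $q$ be the polynomial with $q''=\lambda$, $q(0)=F(\nu)$ and $q'(L)=\delta-A/L$. For small $\delta>0$,

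$$q(L)=F(\nu)-A-\tfrac\lambda2L^2+\delta L<F(\mu).$$

In Lemma 2.1 take $f_1=F$, $a_1=\nu$, $q_1=q$, $a_2=\mu$, $q_2=0$, and let $f_2$ be $0$ at $\mu$ and $+\infty$ elsewhere. A point of $I_\varepsilon(\nu,\mu)$ at distance $s_1$ from $\nu$ is within $s_2+\varepsilon$ of $\mu$. So the hypotheses hold for small $s_2$ and $\varepsilon$, by (C) and lower semicontinuity at $\mu$.

Apply Lemmas 2.1 and 2.3 and (13) with $\eta\to0$; the second point always equals $\mu$. Along a subsequence we obtain $\sigma_j\in I_{\varepsilon_j}(\mu,\nu)$ with $\varepsilon_j\to0$, and $\zeta_j\in\partial F(\sigma_j)$, such that $W(\mu,\sigma_j)\to\ell\ge s_2$ and

$$\liminf\,[\zeta_j,\mu]_{\sigma_j}\ge\ell\,q'(L-\ell)=\delta\ell-A\ell/L-\lambda\ell^2 .$$

By (12), $Z_j-X_j-(\ell/L)(Y_j-X_j)\to0$ in $L^2$. Every limit of the laws of $(X_j,Y_j)$ is optimal, so $\liminf\,[\xi,\sigma_j]_\mu\ge A\ell/L$. On the other hand, (11) implies

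$$[\zeta_j,\mu]_{\sigma_j}+[\xi,\sigma_j]_\mu\le-\lambda W^2(\mu,\sigma_j).$$

In the limit $\delta\ell\le0$, a contradiction. This proves (14). Since $F$ is proper, $F(\mu)$ is finite and $\xi\in\partial F(\mu)$. ∎

**EXAMPLE 5.2.** For $n\ge2$, both conclusions can fail without (R). For $i=1,2$, let $A_i$ be the set of measures in $P_2(\mathbb R^n)$ of mean zero carried by the $i$-th coordinate axis. Each $A_i$ is closed and geodesically convex. Let $F$ be $0$ on $A_1\cup A_2$ and $+\infty$ elsewhere. If $\mu\in A_1$ and $\nu\in A_2$ differ from $\delta_0$, none of their midpoints is carried by one axis. So $F$ is not $\lambda$-convex for any $\lambda$.

Nevertheless $\partial F$ is $0$-monotone. For two measures in the same $A_i$, (11) follows from the argument for convex functionals above. The dilations $x\mapsto(1+s)x$, $|s|<1$, preserve $A_i$ and give unique optimal couplings, so every $\xi\in\partial F(\mu)$ satisfies $\int\langle\xi(x),x\rangle\,d\mu=0$. If $\mu\in A_1$ and $\nu\in A_2$, all couplings are optimal because $\langle x,y\rangle=0$. Since the means vanish, the integral in (11) is zero for $\pi=\mu\otimes\nu$.

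Now let $F_1$ be $0$ on $A_1$ and $+\infty$ elsewhere. It is proper, lsc and $0$-convex. The same computation shows that $\partial F_1$ remains $0$-monotone when a pair $(\nu,0)$ with $\nu\in A_2\setminus\{\delta_0\}$ is added. Hence it is not maximal.

## 6. A final remark

The comparison with directional derivatives made in [16] also has a metric form. For distinct $x,y\in\operatorname{dom}f$, define $f'(x;y)$ like $\langle\varphi,y\rangle_x$, with $f(z_j)-f(x)$ in the numerator. Then $\langle\varphi,y\rangle_x\le f'(x;y)$ for $\varphi\in\partial_df(x)$. When $f$ is approximately $\lambda$-convex, the proof of Theorem 3.1 gives $f'(x;y)\le f(y)-f(x)-\frac\lambda2d^2(x,y)$. Thus, in a complete metric space, $\partial_df$ is $\lambda$-monotone if and only if $f'(x;y)+f'(y;x)\le-\lambda d^2(x,y)$ whenever the sum is defined.

One cannot obtain convexity along every geodesic in Theorem 3.1, even by requiring monotonicity along every geodesic. On the circle $\mathbb R/2\mathbb Z$, let $f(t)=-\sqrt{t(1-t)}$ on $[0,1]$ and $f=+\infty$ elsewhere. Subgradients exist only in $(0,1)$. Any two points there are joined by a unique geodesic, along which $f$ is convex. Yet $f$ is infinite in the interior of the second geodesic from $0$ to $1$.

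## References

1. L. Ambrosio, N. Gigli, A. Mondino and T. Rajala, *Riemannian Ricci curvature lower bounds in metric measure spaces with σ-finite measure*, Trans. Amer. Math. Soc. 367 (2015), 4661–4701.
2. L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.
3. L. Ambrosio, N. Gigli and G. Savaré, *Calculus and heat flow in metric measure spaces and applications to spaces with Ricci bounds from below*, Invent. Math. 195 (2014), 289–391.
4. L. Ambrosio, N. Gigli and G. Savaré, *Metric measure spaces with Riemannian Ricci curvature bounded from below*, Duke Math. J. 163 (2014), 1405–1490.
5. L. Ambrosio, N. Gigli and G. Savaré, *Bakry–Émery curvature-dimension condition and Riemannian Ricci curvature bounds*, Ann. Probab. 43 (2015), 339–404.
6. J. M. Borwein and Q. J. Zhu, *Techniques of Variational Analysis*, Springer, 2005.
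7. G. Carlier, K. Eichinger and A. Kroshnin, *Entropic-Wasserstein barycenters: PDE characterization, regularity, and CLT*, SIAM J. Math. Anal. 53 (2021), 5880–5914.
8. G. Cavagnari, G. Savaré and G. E. Sodini, *A Lagrangian approach to totally dissipative evolutions in Wasserstein spaces*, arXiv:2305.05211.
9. R. Correa, A. Jofré and L. Thibault, *Characterization of lower semicontinuous convex functions*, Proc. Amer. Math. Soc. 116 (1992), 67–72.
10. R. Correa, A. Jofré and L. Thibault, *Subdifferential monotonicity as characterization of convex functions*, Numer. Funct. Anal. Optim. 15 (1994), 531–535.
11. S. Daneri and G. Savaré, *Eulerian calculus for the displacement convexity in the Wasserstein distance*, SIAM J. Math. Anal. 40 (2008), 1104–1122.
12. I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. 47 (1974), 324–353.
13. K. Fan, *Minimax theorems*, Proc. Nat. Acad. Sci. USA 39 (1953), 42–47.
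14. F. Jules and M. Lassonde, *Subdifferential test for optimality*, arXiv:1212.0532.
15. J. Lott and C. Villani, *Ricci curvature for metric-measure spaces via optimal transport*, Ann. of Math. 169 (2009), 903–991.
16. D. T. Luc, *On the maximal monotonicity of subdifferentials*, Acta Math. Vietnam. 18 (1993), 99–106.
17. M. Muratori and G. Savaré, *Gradient flows and Evolution Variational Inequalities in metric spaces. I: Structural properties*, J. Funct. Anal. 278 (2020), 108347.
18. S. Ohta and K.-T. Sturm, *Non-contraction of heat flow on Minkowski spaces*, Arch. Ration. Mech. Anal. 204 (2012), 917–944.
19. G. Parker, *Some convexity criteria for differentiable functions on the 2-Wasserstein space*, arXiv:2306.09120.
20. R. A. Poliquin, *Subgradient monotonicity and convex functions*, Nonlinear Anal. 14 (1990), 305–317.
21. R. T. Rockafellar, *On the maximal monotonicity of subdifferential mappings*, Pacific J. Math. 33 (1970), 209–216.
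22. K.-T. Sturm, *On the geometry of metric measure spaces. I*, Acta Math. 196 (2006), 65–131.
23. D. Zagrodny, *Approximate mean value theorem for upper subderivatives*, Nonlinear Anal. 12 (1988), 1413–1428.
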